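\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\JSR}{\operatorname{JSR}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A pair of $3\times3$ sign matrices and a pair of $4\times4$ binary
matrices without an invariant polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
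\maketitle

\begin{abstract}
The invariant polytope algorithm determines the joint spectral radius by
constructing the unit ball of an extremal norm. Adding symbolic computations
and limit matrices to it, Mejstrik verified the finiteness conjecture for all
pairs of $2\times2$ sign matrices and of $3\times3$ binary matrices. He
suggested that a faster implementation could treat $3\times3$ sign matrices.

We show that in both classes this method fails in the very next dimension.
We give an irreducible pair of $3\times3$ sign matrices which has no
semialgebraic extremal norm, and an irreducible pair of $4\times4$ binary
matrices which has no invariant real, complex or elliptic polytope.

Both pairs have the finiteness property, and their spectral maximizing product
is unique and has length one. Thus it is the certificate which fails, and not
the conjecture. The proofs need no computer.
\end{abstract}

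\section{Introduction}

This paper is about the limits of the standard method for computing the
\emph{joint spectral radius} exactly. This quantity, introduced by Rota and
Strang~\cite{RS60}, measures how fast long products of given matrices can grow.

\begin{definition}
The \emph{joint spectral radius} of a finite set $\cA\subseteq\RR^{s\times s}$
is
\[
\JSR(\cA)=\lim_{n\to\infty}\ \max_{A_{j}\in\cA}\
\norm{A_{j_n}\cdots A_{j_1}}^{1/n}.
\]
A product $\Pi$ of $n$ matrices from $\cA$ is a \emph{spectral maximizing
product (s.m.p.)} if $\rho(\Pi)^{1/n}=\JSR(\cA)$, where $\rho$ is the spectral
radius. If an s.m.p.\ exists, then $\cA$ has the \emph{finiteness property}.
\end{definition}

The finiteness conjecture~\cite{LW95}, which asserts that an s.m.p.\ always
exists, is false for real matrices~\cite{BM02}. Its version for rational
matrices reduces to pairs of \emph{sign matrices} (entries $-1,0,1$) and, in
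the non-negative case, to pairs of \emph{binary matrices} (entries
$0,1$)~\cite{JB08}. It holds for binary pairs~\cite{JB08} and for sign
pairs~\cite{CGSZ10} of dimension~$2$. Mejstrik~\cite{Mej22} gave an automatic
proof of these two cases and settled binary pairs of dimension~$3$. His method
removes some pairs by elementary reductions, and runs a strengthened
\emph{invariant polytope algorithm (ipa)} on the others. He names computing
time as the obstacle to the next case, sign pairs of dimension~$3$. This raises
the question:
\begin{center}\itshape
With unlimited time and exact arithmetic, up to which dimension\\
can invariant polytopes prove the finiteness conjecture?
\end{center}
We show that the dimensions reached in~\cite{Mej22} are the last ones.

\subsection{Overview and main results}

Our examples are the pair $\cS=\{S_1,S_2\}$ of sign matrices
\begin{equation}\label{eq:S}
S_1=\begin{bmatrix}1&0&1\\0&0&0\\0&0&0\end{bmatrix},\qquad
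S_2=\begin{bmatrix}1&1&1\\-1&1&1\\1&1&0\end{bmatrix},
\end{equation}
and the pair $\cB=\{B_1,B_2\}$ of binary matrices
\begin{equation}\label{eq:B}
B_1=\begin{bmatrix}1&0&1&1\\1&0&1&0\\0&1&0&1\\1&1&1&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}1&1&1&1\\0&1&0&1\\0&0&1&1\\1&1&1&0\end{bmatrix}.
\end{equation}

In Section~\ref{sec:ipa} we recall what the ipa returns when it terminates.
In Section~\ref{sec:main} we state the main result, Theorem~\ref{thm:main}, and
compare it with earlier work. Both pairs are irreducible, the second matrix is
the only s.m.p.\ up to powers, and neither pair has an invariant polytope. The
pair $\cS$ does not even have a semialgebraic extremal norm. The proofs are in
Sections~\ref{sec:sign} and~\ref{sec:binary}. In Section~\ref{sec:red} we check
that the reductions of~\cite{Mej22} remove neither pair.

Finally, in Section~\ref{sec:impl} we discuss which certificates remain
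possible.

\subsection{Notation}

We write $\cA^T$ for the set of transposes of the matrices in $\cA$, and
$\cA^k$ for the set of their products of length $k$. A set of matrices is
\emph{irreducible} if it has no common invariant subspace except the trivial
ones. If $\JSR(\cA)>0$ and $A\in\cA$, then $\tilde A=A/\JSR(\cA)$. Inequalities
and absolute values of vectors and matrices are meant entrywise, and $e_j$ is
the $j$th unit vector. A \emph{face} of a compact convex set is its
intersection with a supporting hyperplane.

\begin{definition}
With $\co$ denoting the convex hull, we use the following hulls
from~\cite{Mej22}.
\begin{itemize}
\item For $V\subseteq\RR^s_+$, let
$\co_+V=\{x\in\RR^s_+: x\le y\text{ for some }y\in\co V\}$.
\item For $V\subseteq\RR^s$, let $\co_sV=\co(V\cup-V)$.
\item For $V\subseteq\CC^s$, let
$\co_eV=\co\{\re(e^{i\theta}v):v\in V,\ \theta\in\RR\}$.
\end{itemize}
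More generally, an \emph{ellipsoidal hull} is the convex hull of finitely many
sets $\{Mx:\norm{x}_2\le1\}$, where the matrices $M\in\RR^{s\times s}$ may be
singular.
\end{definition}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets
given by polynomial inequalities. A norm is semialgebraic if its unit ball is.
We need two standard facts~\cite{vdD98}. Sets defined from semialgebraic sets
by first order formulas are semialgebraic (Tarski--Seidenberg), and a
semialgebraic subset of a circle is a finite union of points and arcs. Both
facts also hold for the sets definable in any o-minimal expansion of the real
field, for example in the real field with the exponential function.

\section{The invariant polytope algorithm}\label{sec:ipa}

\begin{definition}
Let $\JSR(\cA)>0$. A set $K\subseteq\RR^s$ is \emph{invariant} if
$\tilde AK\subseteq K$ for all $A\in\cA$. A norm is \emph{extremal} if its unit
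ball is invariant. An \emph{invariant polytope} is an invariant set other than
$\{0\}$ which has the form $\co_sV$ or $\co_eV$ or, for non-negative matrices,
$\co_+V$, where $V$ is finite and non-empty.
\end{definition}

This definition also accounts for complex polytopes~\cite{GWZ05}. If the
absolutely convex hull of $V\subseteq\CC^s$ is invariant under real matrices,
then so is its real part, which is $\co_eV$.

The ipa of Guglielmi and Protasov~\cite{GP13,GP16} guesses the s.m.p.s, scales
the matrices accordingly, and puts the leading eigenvectors of the guessed
products into a set $V$. It then keeps adding images of points of $V$, until
all images lie in the hull of $V$. The version in~\cite{Mej22} recognises
symbolically when an image lies on the boundary of the hull, and it may add
limits of normalized products to the input set. We use only one property, which
all these versions share: \emph{upon termination, the hull of $V$ is an
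invariant polytope}.

\begin{lemma}\label{lem:hull}
Let $\cA\subseteq\RR^{s\times s}$ be finite and irreducible, with
$\JSR(\cA)>0$.
\begin{itemize}
\item[$(a)$] If $K$ is bounded, invariant and contains a non-zero point, then
the closure of $\co_sK$ is the unit ball of an extremal norm. This norm is
semialgebraic if $K$ is.
\item[$(b)$] If $\cA^k$ has an invariant polytope for some $k\ge1$, then $\cA$
has an extremal norm whose unit ball is an ellipsoidal hull.
\item[$(c)$] If the unit ball of a norm is an ellipsoidal hull, then it is
semialgebraic, and each of its faces has finitely many extreme points.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The closure of $\co_sK$ is compact, convex, symmetric and invariant. Its
span is a non-zero invariant subspace, and thus equals $\RR^s$. Convex hulls
(by Carath\'eodory's theorem) and closures are given by first order formulas.

$(b)$ The sets $\co_sV$ and $\co_eV$ are ellipsoidal hulls. In the non-negative
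case replace $\co_+V$ by $\{x:|x|\in\co_+V\}$. This set is the convex hull of
all vectors obtained from $V$ by changing signs of coordinates. It is
invariant, because $|Mx|\le M|x|$ for $M\ge0$. So in each case $\cA^k$ has an
invariant ellipsoidal hull $K\ne\{0\}$. The convex hull of the images of $K$
under all normalized products of length $0,\dots,k-1$ is an ellipsoidal hull
which is invariant for $\cA$. Now apply~$(a)$.

$(c)$ The first claim follows as in~$(a)$. A supporting hyperplane of a unit
ball has the form $\{x:f^Tx=1\}$. It meets a generating ellipsoid
$\{Mx:\norm{x}_2\le1\}$ at most in the point $MM^Tf$. The face is the convex
hull of these finitely many points.
\end{proof}

\section{Two pairs without an invariant polytope}\label{sec:main}

\begin{theorem}\label{thm:main}
The pairs $\cS$ and $\cB$ from~\eqref{eq:S} and~\eqref{eq:B} are irreducible,
over $\RR$ and over $\CC$.
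\begin{itemize}
\item[$(a)$] We have $\JSR(\cS)=\rho(S_2)=1.543\ldots$, and the powers of $S_2$
are the only s.m.p.s. No extremal norm of $\cS$ or of $\cS^T$ is semialgebraic,
or even definable in an o-minimal expansion of the real field.
\item[$(b)$] We have $\JSR(\cB)=\rho(B_2)=(3+\sqrt5)/2$, and the powers of
$B_2$ are the only s.m.p.s. The unit ball of every extremal norm of $\cB$ or of
$\cB^T$ has a face with infinitely many extreme points.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:ipa}
Let $\cA$ be one of $\cS$, $\cS^T$, $\cB$, $\cB^T$, possibly after a real
similarity and after multiplying its matrices by $\pm1$. Then none of the sets
$\cA^k$, $k\ge1$, has an invariant polytope. In particular, the ipa does not
terminate for $\cA$, even with exact arithmetic, with additional starting
vectors, with any scaling of the starting vectors, and with additional limit
matrices.
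\end{corollary}

\begin{proof}
Sign changes do not affect extremal norms, and a similarity transforms their
unit balls linearly. So the first claim follows from Theorem~\ref{thm:main} and
Lemma~\ref{lem:hull}~$(b)$,~$(c)$. A polytope which is invariant for an
enlarged input set is invariant for $\cA$ as well.
\end{proof}

\begin{remark}[Earlier work]\label{rem:earlier}
Guglielmi, Wirth and Zennaro~\cite{GWZ05} conjectured that a set with bounded
normalized products and the finiteness property has an extremal complex
polytope norm. Jungers and Protasov~\cite{JP09} disproved this by an
irreducible example and by a non-negative example. Their irreducible example
consists of orthogonal matrices, so that the Euclidean norm is extremal.
Ahmadi and Jungers~\cite{AJ16} showed that no fixed bound on the complexity of
polytopic, polynomial or piecewise quadratic Lyapunov functions suffices for
all stable pairs. There the pair depends on the bound.

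In large dimension, the undecidability of $\JSR\le1$~\cite{BT00} already shows
that semialgebraic certificates cannot always exist. Sets without the
finiteness property have no extremal polytope norm~\cite{Gur95}, and a binary
pair of this kind has recently been reported. It is due to Li, and we know it
only through its use in~\cite[Section~5]{Surv26}.

Theorem~\ref{thm:main} shows that the failure occurs for pairs with a unique
s.m.p., and in the first dimensions left open by~\cite{Mej22}. Moreover,
part~$(a)$ excludes all semialgebraic norms for one explicit pair.
\end{remark}

\subsection{The pair of \texorpdfstring{$3\times3$}{3 x 3} sign matrices}
\label{sec:sign}

The characteristic polynomial of $S_2$ is $\chi(x)=x^3-2x^2+2$. It is
irreducible over $\mathbb{Q}$ by Eisenstein's criterion, and its discriminant
is $-44$. So it has one real root $r$ and two non-real roots
$\alpha,\bar\alpha$. Let $\lambda=|\alpha|$. From $\chi(-0.84)<0<\chi(-0.83)$
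and $\lambda^2|r|=2$ we obtain
\begin{equation}\label{eq:roots}
-0.84<r<-0.83,\qquad \lambda^2>2.38,\qquad \lambda|r|=\sqrt{2|r|}<1.3 .
\end{equation}
We set $\omega=\alpha/\lambda$ and $\mu=r/\lambda$. Then $|\omega|=1$ and
$-1<\mu<0$.

The number $\omega$ is not a root of unity. Otherwise
$\alpha^k=\bar\alpha^k$ for some $k\ge1$. The Galois group of $\chi$ is the
full symmetric group, so it contains an element which fixes $\bar\alpha$ and
maps $\alpha$ to $r$. This gives $r^k=\bar\alpha^k$, contrary to $|r|<\lambda$.

The value of $\JSR(\cS)$ will depend on the power sums
\[
p_m=\alpha^m+\bar\alpha^m+r^m .
\]
The triangle inequality gives $|p_m|\le2\lambda^m+|r|^m$, and we have to remove
the last term. It is not small enough to be neglected, because
$|\alpha^m+\bar\alpha^m|/\lambda^m$ comes arbitrarily close to $2$. An
integrality argument does the job.

\begin{lemma}\label{lem:power}
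For all $m\ge1$ we have $|p_m|<2\lambda^m$.
\end{lemma}

\begin{proof}
Assume that $|p_m|\ge2\lambda^m$. Put $a=\alpha^m$, $b=\bar\alpha^m$, $c=r^m$
and $d=a+b$. Since $|d|\le2\lambda^m$ and $0<|c|<\lambda^m$, the real numbers
$c$ and $d$ have the same sign, and $|d|>|c|$. The number
\[
\Delta=2(ab+bc+ca)-a^2-b^2-c^2
\]
is a symmetric integer polynomial in the roots of $\chi$, and thus an integer.
It can be written in two ways,
\[
\Delta=|a-b|^2+c(2d-c)=\bigl(4\lambda^{2m}-p_m^2\bigr)+4cd .
\]
The first expression shows that $\Delta>0$. The second one, together
with~\eqref{eq:roots}, gives $\Delta\le4cd\le8\cdot1.3^m$.

Every root $z$ of $\chi$ satisfies $z^3/2=z^2-1$, so $z/2^{1/3}$ is an
algebraic integer. Since $\Delta$ is homogeneous of degree $2m$ in the roots,
the positive rational number $\Delta^3/4^m$ is an algebraic integer too.
Therefore
\[
4^m\le\Delta^3\le512\cdot2.197^m .
\]
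This implies $1.8^m<512$, and so $m\le10$. For these $m$ the table in
Appendix~\ref{app:power} shows that $(p_m/2)^2<2.38^m<\lambda^{2m}$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\cS$]
\emph{Irreducibility.} We have $S_1=e_1\ell^T$ with $\ell=(1,0,1)^T$. Since
$\chi$ is irreducible, every non-zero rational vector is cyclic for $S_2$ and
for $S_2^T$. Let $U$ be a common invariant subspace, real or complex. If
$S_1U\ne\{0\}$, then $e_1\in U$, and $U$ is the whole space. Otherwise
$\ell^TS_2^nU=\{0\}$ for all $n\ge0$, and $U=\{0\}$.

\emph{Coordinates.} For $n=0,1,2$ the numbers $\ell^TS_2^ne_1$ are $1,2,1$, and
so are the numbers $p_{n+1}/2$. Both sequences satisfy the recurrence given by
$\chi$. Hence
\begin{equation}\label{eq:trace}
\ell^TS_2^ne_1=p_{n+1}/2\qquad\text{for all }n\ge0 .
\end{equation}
We identify $\RR^3$ with $\CC\times\RR$ by the linear isomorphism
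$f(S_2)e_1\mapsto(\omega f(\alpha),\mu f(r))$, where $f\in\RR[x]$. The vector
$e_1$ becomes $w=(\omega,\mu)$. By~\eqref{eq:trace}, the functional $\ell^T$
becomes $(z,y)\mapsto\lambda(\re z+y/2)$. Thus the matrices
$\tilde S_j=S_j/\lambda$ act by
\begin{equation}\label{eq:action}
\tilde S_1(z,y)=(\re z+y/2)\,w,\qquad \tilde S_2(z,y)=(\omega z,\mu y).
\end{equation}

\emph{The joint spectral radius.} By~\eqref{eq:trace} we have
$\tilde S_1\tilde S_2^{\,n}\tilde S_1=c_n\tilde S_1$ with
$c_n=p_{n+1}/(2\lambda^{n+1})$, and $|c_n|<1$ by Lemma~\ref{lem:power}. So
every product which contains $\tilde S_1$ equals
$c\,\tilde S_2^{\,i}\tilde S_1\tilde S_2^{\,j}$ for some $i,j\ge0$ and
$|c|\le1$. Its spectral radius is $|c\,c_{i+j}|<1$. Since the powers of
$\tilde S_2$ are bounded, all products are bounded. Hence
$\JSR(\cS)=\lambda=\rho(S_2)$, and only the powers of $S_2$ are s.m.p.s.

\emph{Extremal norms.} Take an extremal norm, scaled such that $\norm{w}=1$,
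and consider the subset
\[
Z=\{z\in\CC:\ |z|=1\text{ and }\norm{(z,y)}\le1\text{ for some }y>0\}
\]
of the unit circle. Let $k\ge2$ be even, so that $\mu^k>0$. The point
$(\omega^k,\mu^k)=\tilde S_2^{\,k-1}w$ has norm at most $1$, and thus
$\omega^k\in Z$. On the other hand, for every $y>0$ we get
from~\eqref{eq:action} that
\[
\norm{(\omega^{-k},y)}\ \ge\
\norm{\tilde S_1\tilde S_2^{\,k}(\omega^{-k},y)}\ =\ 1+\mu^ky/2\ >\ 1 ,
\]
and thus $\omega^{-k}\notin Z$. Since $\omega^2$ is not a root of unity, both
$Z$ and its complement are dense in the circle. So $Z$ is not a finite union of
points and arcs. But $Z$ is defined from the unit ball by a first order
formula. Therefore the unit ball is neither semialgebraic nor definable in an
o-minimal expansion of the real field.

The extremal norms of $\cS^T$ are the duals of those of $\cS$. Duality is given
by a first order formula, so the claim for $\cS^T$ follows.
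\end{proof}

\begin{remark}
The idea of comparing a dense forward orbit with a dense backward orbit comes
from the study of invariants for a single linear map; see Fijalkow et
al.~\cite{FOOPW17} and Almagor et al.~\cite[Section~5]{ACOW18}. In our example
the second matrix supplies both the starting point and the constraint, and the
factor $1/2$ in~\eqref{eq:trace} makes them fit exactly. That $\cS$ has
\emph{some} s.m.p.\ also follows from the theorem of Dai et al.~\cite{DHLX11}
on pairs containing a matrix of rank one.
\end{remark}

\subsection{The pair of \texorpdfstring{$4\times4$}{4 x 4} binary matrices}
\label{sec:binary}

The leading eigenvalues of a non-negative matrix do not produce irrational
rotations, so here a different mechanism is needed. We use the constants
\[
\varphi=\frac{1+\sqrt5}{2},\qquad
\eps=\varphi^{-2}=0.38196\ldots,\qquad
\sigma=\frac1{\sqrt5}=0.44721\ldots,\qquad
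\gamma=\frac{\eps}{5}=0.07639\ldots
\]
and the vectors
\[
v=\begin{bmatrix}\sqrt5\\1\\1\\ \varphi\end{bmatrix},\quad
v'=\begin{bmatrix}-\sqrt5\\1\\1\\-1/\varphi\end{bmatrix},\quad
h=\begin{bmatrix}0\\ \varphi\\-1/\varphi\\-1\end{bmatrix},\quad
g=\begin{bmatrix}0\\1/\varphi\\-\varphi\\1\end{bmatrix}.
\]
Multiplication gives $B_2v=\varphi^2v$, $B_2v'=\eps v'$, $B_2h=g$, $B_2g=h$,
and
\begin{align*}
B_1v&=(3\varphi,\,2\varphi,\,\varphi^2,\,\varphi^3)^T
 &&=\varphi^2v+\sigma v'+(\sigma/\varphi)\,g,\\
B_1v'&=(-3/\varphi,\,-2/\varphi,\,\varphi^{-2},\,-\varphi^{-3})^T
 &&=-\sigma v+\eps v'-\sigma\varphi\,h,\\
B_1h&=(-\varphi,\,-1/\varphi,\,1/\varphi,\,1)^T
 &&=\sigma\varphi\,v'-h+\sigma g,\\
B_1g&=(-1/\varphi,\,-\varphi,\,\varphi,\,-1)^T
 &&=-(\sigma/\varphi)\,v-\sigma h-g .
\end{align*}
The vectors $v,v',h+g,h-g$ are eigenvectors of $B_2$ for four different
eigenvalues. Hence $v,\sigma v',\sigma h,\sigma g$ is a basis. In this basis
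$B_1/\varphi^2$ and $B_2/\varphi^2$ have the matrices
\begin{equation}\label{eq:MD}
M=\begin{bmatrix}
1&-\gamma&0&-\gamma/\varphi\\
\eps&\eps^2&\eps\sigma\varphi&0\\
0&-\eps\sigma\varphi&-\eps&-\eps\sigma\\
\eps/\varphi&0&\eps\sigma&-\eps
\end{bmatrix},\qquad
D=\begin{bmatrix}
1&0&0&0\\0&\eps^2&0&0\\0&0&0&\eps\\0&0&\eps&0
\end{bmatrix}.
\end{equation}
For the rest of this subsection we work in this basis.

The first coordinate of $M$ applied to a vector can exceed the first coordinate
of that vector. We show that along the relevant orbits every such gain is paid
for by an earlier loss. Let
\[
C=\Bigl\{t\,(1,u,p,q):\ t>0,\quad \tfrac14\le u\le\tfrac35,\quad
-\tfrac13\le p\le\tfrac16,\quad 0\le q\le\tfrac7{20}\Bigr\},
\]
and define $W$ on this cone by $W\bigl(t\,(1,u,p,q)\bigr)=t\,(1+\gamma p^2)$.
Furthermore, let
\begin{align*}
D_X^+(t,u,p,q)&=(t,\,X^2u,\,Xp,\,Xq)\qquad\text{for }0\le X\le1,\\
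D_X^-(t,u,p,q)&=(t,\,X^2u,\,Xq,\,Xp)\qquad\text{for }0\le X\le\eps.
\end{align*}
Then $D^n=D^+_{\eps^n}$ for even $n\ge0$, and $D^n=D^-_{\eps^n}$ for odd $n$.

\begin{lemma}\label{lem:cone}
For every $x\in C$ and each of the maps $D_X^\pm$ we have $MD_X^\pm x\in C$ and
\[
W(MD_X^\pm x)\le\bigl(1-X^2/2000\bigr)\,W(x).
\]
\end{lemma}

\begin{proof}
By homogeneity let $x=(1,u,p,q)$. Write $D_X^\pm x=(1,U,P,Q)$. For both signs,
\[
0\le U\le\tfrac35,\qquad -\tfrac13\le P\le\tfrac16,\qquad
-0.128\le Q\le0.35 .
\]
Write $MD_X^\pm x=\tau\,(1,u',p',q')$. Inserting these bounds
into~\eqref{eq:MD} gives
\begin{align*}
\tau&=1-\gamma\,(U+Q/\varphi)&&\in[0.937,\ 1.007],\\
\tau u'&=\eps\,(1+\eps U+\sigma\varphi P)&&\in[0.289,\ 0.516],\\
\tau p'&=-\eps\,(\sigma\varphi U+P+\sigma Q)&&\in[-0.290,\ 0.150],\\
\tau q'&=\eps\,(1/\varphi+\sigma P-Q)&&\in[0.045,\ 0.314].
\end{align*}
So $u'\in[0.28,0.56]$, $p'\in[-0.31,0.161]$ and $q'\in[0,0.34]$. This proves
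$MD_X^\pm x\in C$.

Next we keep track of the factor $X$. The quantity
$(\sigma\varphi U+P+\sigma Q)$ lies between $-X/3$ and
$X\bigl(\tfrac35\sigma\varphi+\tfrac16+\tfrac7{20}\sigma\bigr)$ for $D_X^+$. It
lies between $-X\sigma/3$ and
$X\bigl(\tfrac35\eps\sigma\varphi+\tfrac7{20}+\tfrac16\sigma\bigr)$ for
$D_X^-$. In both cases its modulus is at most $0.76X$, and therefore
\begin{equation}\label{eq:p}
|p'|\le\frac{0.76\,\eps}{0.937}\,X\le\frac X3 .
\end{equation}
For both signs we also have $U\ge X^2/4$ and $Q\ge-X|p|$. By the inequality of
the arithmetic and geometric means,
$X|p|/\varphi\le X^2/8+2p^2/\varphi^2\le X^2/8+p^2$. Hence
\begin{equation}\label{eq:tau}
\tau\le1+\gamma p^2-\gamma X^2/8=W(x)-\gamma X^2/8 .
\end{equation}
Combining~\eqref{eq:p} and~\eqref{eq:tau}, and using $W(x)\le1.01$, we obtain
\begin{align*}
\tau\,(1+\gamma p'^2)
&\le\Bigl(W(x)-\frac{\gamma X^2}8\Bigr)\Bigl(1+\frac{\gamma X^2}9\Bigr)\\
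&\le W(x)-\gamma X^2\Bigl(\frac18-\frac{1.01}9\Bigr)
\le\Bigl(1-\frac{X^2}{2000}\Bigr)W(x).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\cB$]
\emph{Irreducibility.} The eigenvalues of $D$ are distinct, so a non-zero
common invariant subspace, real or complex, contains one of the eigenvectors
$e_1$, $e_2$, $e_3\pm e_4$. The matrix $M$ maps each of them to a vector with
non-zero first coordinate. Since $D^n\to e_1e_1^T$, the subspace contains
$e_1$. Thus it contains
\[
x_0=Me_1=(1,\,\eps,\,0,\,\eps/\varphi).
\]
This vector has non-zero components along all four eigenvectors of $D$. So the
subspace is the whole space.

\emph{The joint spectral radius.} We have $x_0\in C$ and $W(x_0)=1$. Every
product of $M$ and $D$ has the form
\[
D^m\,(MD^{n_k})\cdots(MD^{n_1}),\qquad m,k,n_i\ge0 .
\]
The set $\{x\in C:W(x)\le1\}$ is bounded, and so are the powers of $D$. By
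Lemma~\ref{lem:cone}, the images of $x_0$ under all products are bounded. In
the original basis the products are non-negative, and $x_0$ is the positive
vector $B_1v/\varphi^2$. Hence the products themselves are bounded, and
$\JSR(\cB)=\varphi^2=\rho(B_2)$.

A product which contains $M$ has a cyclic permutation
$\Pi=(MD^{n_k})\cdots(MD^{n_1})$ with $k\ge1$. By Lemma~\ref{lem:cone},
$W(\Pi^jx_0)\to0$ as $j\to\infty$, and so $\Pi^jx_0\to0$. Positivity gives
$\Pi^j\to0$, that is, $\rho(\Pi)<1$. Thus only the powers of $B_2$ are
s.m.p.s.

\emph{Extremal norms.} We use only the following properties of the entries
$m_{ij}$ of $M$:
\begin{equation}\label{eq:pattern}
m_{11}=1,\qquad m_{13}=m_{31}=0,\qquad m_{14}\,m_{33}\,m_{41}>0 .
\end{equation}
They hold for $M^T$ too, and $D^T=D$. So the argument covers $\cB^T$ as well.

Take an extremal norm, scaled such that $\norm{e_1}=1$, and let $K$ be its unit
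ball. Since $D^n\to e_1e_1^T$, the first coordinate of every point of $K$ is at
most $1$. Thus
\[
F=\{x\in K: e_1^Tx=1\}
\]
is a face of $K$ which contains $e_1$. For odd $n$ it also contains
\[
D^nMe_1=(1,\ \eps^{2n}m_{21},\ \eps^nm_{41},\ 0).
\]
The vectors $\eps^{-n}(D^nMe_1-e_1)$, $n$ odd, converge to $m_{41}e_3$. So this
vector lies in the closure of the cone generated by $F-e_1$.

Assume that $F$ has finitely many extreme points. Then this cone is finitely
generated, and hence closed. Consequently there is a $\delta>0$ such that
\[
y=e_1+\delta\,m_{41}e_3\in K .
\]
By~\eqref{eq:pattern} we have $My=(1,\,a,\,\delta\,m_{33}m_{41},\,b)$ for some
$a,b\in\RR$. For odd $n$, the first coordinate of the point $MD^nMy\in K$ is
therefore
\[
1+\delta\,m_{14}m_{33}m_{41}\,\eps^n+m_{12}\,a\,\eps^{2n}.
\]
This exceeds $1$ for large $n$, a contradiction.
\end{proof}

\begin{remark}
Both pairs lack the spectral gap required by the termination criterion
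of~\cite{GP16}: the numbers $|c_n|$ and $\rho(MD^n)$ are less than $1$, but
have supremum $1$. Such limit products are known to disturb the
ipa~\cite{GP13}. Limit matrices alone would only change the orbit which the
algorithm computes. The point of the two proofs is that no larger polytope
works either. Obstructions which come from the closedness of polyhedral cones
are familiar from positive realization theory~\cite{BF04}.
\end{remark}

\subsection{The reductions do not apply}\label{sec:red}

Before the ipa is called, \cite{Mej22} removes pairs in the following ways.
\begin{itemize}
\item A pair may be replaced by one obtained through swapping, transposition,
sign changes or similarity. Corollary~\ref{cor:ipa} covers these pairs.
\item Reducible pairs, and non-negative pairs with $\JSR\le1$, are removed. By
Theorem~\ref{thm:main}, our pairs are of neither kind.
\item A non-negative pair is removed if $A_2\le A_1$, $A_2\le I$,
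$A_1A_2\le A_1^2$ or $A_2A_1\le A_1A_2$. The pair $\cS$ is not non-negative.
The matrices $B_1$ and $B_2$ are incomparable, neither is at most $I$, and no
two of their four products of length two are comparable; see
Appendix~\ref{app:products}.
\item A pair is removed if a norm is known in which the largest norm of its
matrices equals their largest spectral radius, as is the Euclidean norm for
normal matrices. Such a norm is extremal. For our pairs it is therefore neither
a Euclidean norm nor a polytope norm.
\end{itemize}
By the computer-assisted result of~\cite{Mej22}, the reductions and the ipa
together settle all sign pairs of dimension $2$ and all binary pairs of
dimension at most $3$. Hence the smallest dimension in which this procedure
fails is exactly $3$ for sign pairs, and exactly $4$ for binary pairs.

\section{Implementation notes}\label{sec:impl}

We do not decide the finiteness conjecture for all $3\times3$ sign pairs or for
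all $4\times4$ binary pairs. Our results say what a program for these cases has
to be able to do.

For sign pairs of dimension $3$, no richer class of semialgebraic Lyapunov
functions is sufficient. By Theorem~\ref{thm:main}~$(a)$ and
Lemma~\ref{lem:hull}~$(a)$, the pair $\cS$ has no bounded semialgebraic
invariant set which contains a non-zero point, whether convex or not.
Certificates involving infinite families of products, as in the tree
algorithm~\cite{MR14} and the hybrid algorithm~\cite{MR23}, are not excluded by
our theorem. For $\cS$, however, any certificate proves $|p_m|\le2\lambda^m$
for all $m$, since $|c_{m-1}|=\rho(\tilde S_1\tilde S_2^{\,m-1})$.

For binary pairs of dimension $4$, convex hulls of finitely many centred
ellipsoids are not sufficient, by Theorem~\ref{thm:main}~$(b)$ and
Lemma~\ref{lem:hull}~$(c)$. By duality, neither are maxima of finitely many
positive semidefinite quadratic forms. Zero entries are not the cause. By
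Appendix~\ref{app:products}, the set $\cB^3$ consists of positive matrices, and
by Corollary~\ref{cor:ipa} it has no invariant polytope.

\begin{remark}
In contrast to $\cS$, the pair $\cB$ does have a semialgebraic extremal norm.
Let $K_0=\{x\in C:W(x)\le1\}$, and let $K$ be the union of the sets
$D_X^\pm K_0$ over both signs and all admissible $X$. Then $K$ is bounded and
semialgebraic. We have $DK\subseteq K$, because $DD_X^\pm=D^\mp_{\eps X}$, and
$MK\subseteq K_0\subseteq K$ by Lemma~\ref{lem:cone}. Now apply
Lemma~\ref{lem:hull}~$(a)$. We do not know whether every irreducible pair of
$4\times4$ binary matrices has a semialgebraic extremal norm.
\end{remark}

\appendix
\section{List of values}

\subsection{Power sums for the sign pair}\label{app:power}
The table is computed from $p_0=3$, $p_1=2$, $p_2=4$ and
$p_{m+3}=2p_{m+2}-2p_m$.
\[
\begin{array}{c|rrrrrrrrrr}
m&1&2&3&4&5&6&7&8&9&10\\\hline
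p_m/2&1&2&1&0&-4&-10&-20&-32&-44&-48\\
(p_m/2)^2&1&4&1&0&16&100&400&1024&1936&2304\\
\lfloor2.38^m\rfloor&2&5&13&32&76&181&432&1029&2450&5831
\end{array}
\]

\subsection{Products for the binary pair}\label{app:products}
The products $B_1^2$, $B_1B_2$, $B_2B_1$ and $B_2^2$ are, in this order,
\[
\begin{bmatrix}2&2&2&2\\1&1&1&2\\2&1&2&0\\2&1&2&2\end{bmatrix},\quad
\begin{bmatrix}2&2&3&2\\1&1&2&2\\1&2&1&1\\1&2&2&3\end{bmatrix},\quad
\begin{bmatrix}3&2&3&2\\2&1&2&0\\1&2&1&1\\2&1&2&2\end{bmatrix},\quad
\begin{bmatrix}2&3&3&3\\1&2&1&1\\1&1&2&1\\1&2&2&3\end{bmatrix}.
\]
Each of them has at most one zero entry, and each row of $B_1$ and of $B_2$
contains at least two ones. Hence all products of length three are positive.

\end{document}
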